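\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\bk}{\mathbf k}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Convexity of the Stokes dissipation]{Shape optimization for Stokes flow in a periodic channel:\\ convexity and global optimality of gently sloping walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Stokes flow with prescribed flux in a planar, symmetric, periodic channel whose wall is a Lipschitz graph, and we ask whether the dissipated energy is a convex function of the wall. We prove that there is an absolute constant $L_0>0$ such that, at every wall with slope at most $L_0$, the tangent plane to the dissipation lies strictly below the dissipation of every other wall, however steep or distant. The constant is not explicit, but it does not depend on period, width, amplitude or curvature. Hence the dissipation is strictly convex on gently sloping walls, and a gently sloping stationary point of the dissipation plus any convex penalty, on any convex set of walls, is the unique global minimizer. A slope bound is necessary: convexity fails as soon as slopes larger than $0.3028$, the value given by Moffatt's critical angle, are admitted.
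\end{abstract}

\maketitle

\section*{Introduction}

Shape optimization problems are seldom convex, and their analysis is usually local. When the unknown boundary is the graph of a control function $q$, however, the admissible shapes have a linear structure, and it makes sense to ask about convexity. Fumagalli, Parolini and Verani \cite{FPV}, following Kiniger and Vexler \cite{KV}, use this description to minimize a cost of the form
\[
j(q)=E(q)+\Pi(q),
\]
where $E(q)$ is the energy dissipated by a Stokes flow in a channel with wall $y=q(x)$, and $\Pi$ is a convex penalty on curvature, perimeter or volume. Their error estimates assume that $j''$ is positive at local minima. Their computations reach nearly the same wall from three different initial guesses, but stop at oscillating, suboptimal walls when the perimeter has a small weight. This suggests two questions. Is $E$ itself a convex function of the wall? And when is a stationary wall the best of all walls?

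The first and second shape derivatives of the dissipation are classical \cite{Pironneau,Simon,BFLS}. Caubet and Dambrine \cite{CD} give a sufficient condition for a critical shape to be a local minimizer with respect to smooth perturbations; see \cite{DL} for the general method. For the Laplace equation much more is true. Exchanging the height and the unknown makes the Dirichlet energy convex, an idea that goes back to Friedrichs \cite{Friedrichs}, and graphical solutions of the one-phase free boundary problem are minimizers \cite{EFY}. These arguments rely on monotonicity or on the maximum principle, and both fail for Stokes flow, where eddies appear \cite{Moffatt}. For the related fourth order free boundary problem, Lamboley and Nahon \cite{LN} develop a regularity theory, and Grunau and M\"uller \cite{GM} prove that the half-space solution is a global minimizer. The latter result concerns a flat boundary and is the closest to ours. We know of no earlier convexity result for the Stokes dissipation on a class of curved walls.

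We answer both questions for gently sloping walls of a planar, symmetric, periodic channel with prescribed flux. Theorem \ref{th:main} provides an absolute constant $L_0>0$ such that
\[
E(r)>E(q)+E'(q)(r-q)\qquad\text{if } \|q'\|_{L^\infty}\le L_0 \text{ and } r\ne q .
\]
Here $r$ is \emph{any} Lipschitz wall: it may be steep, far from $q$, and lined with eddies. The wall $q$ may have corners and structure on arbitrarily many scales, and its wall shear need not be close to a constant. Thus $E$ agrees with its convex envelope at all gently sloping walls. At such walls, stationarity implies global optimality and the second order assumption of \cite{FPV} holds automatically (Corollary \ref{co:opt}). The constant $L_0$ comes from a compactness argument and is not explicit; we show that it cannot exceed $0.3028$. We do not treat the inflow and outflow conditions of \cite{FPV}.

The proof uses the reference domain idea of \cite{KV,FPV}, with $\Omega_q$ as the reference domain for every competitor. Each vertical map between the two domains gives an exact formula for $E(r)-E(q)-E'(q)(r-q)$. We let the map depend on the competing flow. Where possible it matches streamlines, as in the Weierstrass theory of fields of extremals \cite{GH}. Elsewhere it is modified, and a nonlinear Hardy inequality on vertical segments pays for the modification.

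In Section 1 we state the problem and derive the remainder formula. Section 2 contains the main theorem and its consequences. Section 3 deals with steeper walls: a favourable pressure gradient still makes $E''$ positive, but convexity is lost beyond Moffatt's angle. Two results on the state equation are proved in Appendices A and B.

\section{The optimal control problem}

Fix a period $\ell>0$ and let $\T=\R/\ell\mathbb Z$. The sets of controls are
\[
Q=\{q\in W^{1,\infty}(\T):\ \max q<1\},\qquad Q_L=\{q\in Q:\ \|q'\|_{L^\infty}\le L\}.
\]
Both are convex. The fluid occupies $\Omega_q=\{(x,y):x\in\T,\ q(x)<y<1\}$, between the wall $\Gamma_q=\{y=q(x)\}$ and the symmetry line $\Gamma_2=\{y=1\}$. The velocity $\bu=(u_1,u_2)$ and the pressure gradient are periodic and satisfy
\begin{equation}\label{eq:stokes}
\left\{\begin{aligned}
-\Delta\bu+\nabla p=0,\quad \dv\bu&=0&&\text{in }\Omega_q,\\
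\bu&=0&&\text{on }\Gamma_q,\\
\partial_yu_1=0,\quad u_2&=0&&\text{on }\Gamma_2,
\end{aligned}\right.
\qquad\int_{q(x)}^1u_1\,dy=1 .
\end{equation}
The dissipation is $E(q)=\int_{\Omega_q}|\nabla\bu|^2$. Subscripts $x,y$ denote derivatives, $\bk=(0,1)$, and $\bn$ is the unit normal to $\Gamma_q$ pointing into the fluid. Smooth means $C^\infty$.

\begin{rmrk}
The controls of \cite{FPV} vanish at both ends of $(0,1)$, so they extend periodically to elements of $Q$, in general with a corner. Our results also cover a finite channel with $u_2=0$ and constant pressure on each vertical end, since even reflection reduces that problem to \eqref{eq:stokes}.
\end{rmrk}

\subsection{Stream function}

We write $\bu=(\psi_y,-\psi_x)$, where $\psi$ is the unique minimizer in
\begin{equation}\label{eq:min}
E(q)=\min\Big\{\int_{\Omega_q}|D^2\phi|^2:\ \phi\in H^2(\Omega_q),\ \ \phi=|\nabla\phi|=0\text{ on }\Gamma_q,\ \ \phi=1\text{ on }\Gamma_2\Big\}.
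\end{equation}
We extend $\psi$ by zero below the wall. The odd reflection of $\psi-1$ across $\Gamma_2$ is biharmonic, so $\psi_x$ and $\psi_{yy}$ are odd across $\Gamma_2$. Set
\[
v=\psi_y=u_1,\qquad\omega=\Delta\psi,\qquad\text{so that}\quad p_x=\Delta v=\omega_y .
\]
If $q$ is smooth, then $\psi$ is smooth on $\overline\Omega_q$. In that case $D^2\psi=\omega_q\,\bn\otimes\bn$ on $\Gamma_q$, where $\omega_q(x)=\omega(x,q(x))$ is the wall shear, and Hadamard's formula \cite{Pironneau,Simon} reads
\begin{equation}\label{eq:had}
E'(q)\xi=\int_\T\omega_q^2\,\xi\,dx .
\end{equation}

\begin{lmm}\label{le:basic}
The functional $E$ is $C^\infty$ on the open subset $Q$ of $W^{1,\infty}(\T)$. If $q_n,q\in Q$ and $q_n\to q$ uniformly, then $E(q_n)\to E(q)$ and the stream functions converge weakly in $H^2$.
\end{lmm}

\begin{proof}
The first claim is standard \cite{BFLS}. Pull \eqref{eq:stokes} back to $\Omega_0$ by $(x,y)\mapsto(x,y+(1-y)q(x))$. The coefficients depend smoothly on $q\in W^{1,\infty}$, and the saddle point operator is invertible because $\Omega_q$ is Lipschitz, so the implicit function theorem applies.

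Extension by zero in \eqref{eq:min} shows that $q\le r$ implies $E(q)\le E(r)$. If $1-r=\lambda(1-q)$ with $\lambda$ constant, vertical stretching gives $E(r)\le\max(\lambda,\lambda^{-3})E(q)$. These two facts give $E(q_n)\to E(q)$. Any weak limit of the stream functions is then admissible and minimal in \eqref{eq:min}.
\end{proof}

\subsection{Domain transformation}

Let $q,r\in Q$ be smooth, with stream functions $\psi$ and $\phi$ respectively. We call a Lipschitz function $Y$ on $\overline\Omega_r$ a \emph{vertical map} if
\[
q(x)\le Y(x,y)\le1,\qquad Y(x,r(x))=q(x),\qquad Y(x,1)=1 .
\]
It need not be monotone in $y$. For $f$ defined on $\overline\Omega_q$ put $\wh f(x,y)=f(x,Y(x,y))$, and define
\[
\bg=\nabla Y-\bk,\qquad e=\phi-\wh\psi,\qquad\bd=\nabla\phi-\wh{\nabla\psi},\qquad N=D^2\phi-\wh{D^2\psi}.
\]
The chain rule $\nabla\wh f=\wh{\nabla f}+\wh{f_y}\,\bg$ gives
\begin{equation}\label{eq:chain}
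\nabla e=\bd-\wh v\,\bg,\qquad\partial_id_j=N_{ij}-g_i\,\wh{\partial_jv}.
\end{equation}

\begin{prpstn}[Exact remainder]\label{pr:id}
For every vertical map,
\[
E(r)-E(q)-E'(q)(r-q)=\int_{\Omega_r}\mathcal R,\qquad
\mathcal R=|N|^2-2\,\bg\cdot\big(\wh{D^2v}\,\bd-e\,\wh{\nabla\Delta v}\big).
\]
\end{prpstn}

\begin{proof}
On $\overline\Omega_q$ define
\[
\mathbf H=2D^2\psi\,\nabla v-2v\nabla\omega,\qquad\mathbf F(x,y)=\int_{q(x)}^y\mathbf H(x,\eta)\,d\eta .
\]
Since $\Delta\omega=0$, we have $\dv\mathbf H=2D^2\psi:D^2v=\partial_y|D^2\psi|^2$. On $\Gamma_q$ we have $v=0$ and $\nabla v=\omega_qn_2\bn$, so $\mathbf H\cdot(-q',1)=2\omega_q^2$. Therefore
\[
\dv\mathbf F=|D^2\psi|^2+\omega_q^2,\qquad\dv\wh{\mathbf F}=|\wh{D^2\psi}|^2+\omega_q^2+\wh{\mathbf H}\cdot\bg .
\]
By the chain rule and \eqref{eq:chain},
\[
\dv\big(2\wh{D^2\psi}\,\bd-2e\,\wh{\nabla\omega}\big)
=2\wh{D^2\psi}:N-\wh{\mathbf H}\cdot\bg+2\,\bg\cdot\big(\wh{D^2v}\,\bd-e\,\wh{\nabla\Delta v}\big).
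\]
Hence the Lipschitz field $\mathbf X=2\wh{D^2\psi}\,\bd-2e\,\wh{\nabla\omega}+\wh{\mathbf F}$ satisfies
\[
\dv\mathbf X=|D^2\phi|^2+\omega_q^2-\mathcal R .
\]
It vanishes on $\Gamma_r$. On $\Gamma_2$ we have $e=\psi_{yy}=d_1=0$, so $X_2=F_2$ there. Thus $\int_{\Omega_r}\dv\mathbf X=\int_{\Omega_q}\dv\mathbf F$, that is,
\[
E(r)+\int_\T\omega_q^2(1-r)\,dx-\int_{\Omega_r}\mathcal R=E(q)+\int_\T\omega_q^2(1-q)\,dx .
\]
We conclude by \eqref{eq:had}.
\end{proof}

\section{Convexity for gently sloping walls}

The goal of this section is the following result.

\begin{thrm}\label{th:main}
There are absolute constants $L_0,c_0>0$ such that, for every period $\ell$, every $q\in Q_{L_0}$ and every $r\in Q$,
\begin{equation}\label{eq:main}
E(r)-E(q)-E'(q)(r-q)\ge c_0\int_\T\frac{(r-q)_+^2}{(1-q)^5}\,dx ,
\end{equation}
and the left-hand side is positive unless $r=q$. Moreover,
\begin{equation}\label{eq:hess}
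E''(q)(\xi,\xi)\ge c_0\int_\T\frac{\xi^2}{(1-q)^5}\,dx\qquad\forall\,\xi\in W^{1,\infty}(\T).
\end{equation}
In particular, $E$ is strictly convex on $Q_{L_0}$.
\end{thrm}

We first describe the flow over $q$. We then choose a vertical map and show that $\mathcal R$ has a nonnegative integral over almost every vertical segment.

\subsection{Properties of the state}

Let $P(t)=\frac12t^2(3-t)$, the Poiseuille stream function. On $\Omega_q\cup\Gamma_2$ put
\[
w=1-q(x),\qquad t=\frac{y-q(x)}{w},\qquad A=\frac{\psi}{P(t)},\qquad m=\frac\psi t .
\]
Near every point the flow is close to a multiple of the Poiseuille flow. The proof of this fact is in Appendix \ref{ap:A}.

\begin{prpstn}\label{pr:state}
For every $\eps\in(0,\frac1{10}]$ there is $L(\eps)\in(0,1]$ such that, for every period and every $q\in Q_{L(\eps)}$, we have $A>0$ and
\begin{equation}\label{eq:state}
\big|w^{i+k}\partial_x^i\partial_y^k\psi-\delta_{i0}\,A\,P^{(k)}(t)\big|\le\eps A\,t^{2-i-k}\qquad\text{in }\Omega_q\cup\Gamma_2,\quad i+k\le4 .
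\end{equation}
\end{prpstn}

The amplitude $A$ need not be close to $1$ near the wall. Dilations centred on $\Gamma_2$ preserve slopes and the values of $\psi,t,A,m$. So, \emph{when estimating on the vertical line through a given $x$, we normalize $w(x)=1$}.

Since $P\ge t^2$ and $A=1$ on $\Gamma_2$, \eqref{eq:state} gives
\begin{equation}\label{eq:A}
|A_y|\le\eps A/t,\qquad t^\eps\le A\le t^{-\eps},\qquad|A-1|\le\eps A/t ,
\end{equation}
where the last bound uses $t^{-\eps}-1\le\eps/t$. Next, $m_y=(v-m)/t$ differs from $A(\frac32-t)$ by at most $\eps A$. Thus $\psi$ and $m$ increase strictly from $0$ to $1$ on each vertical segment, and
\begin{equation}\label{eq:m}
At\le m\le\tfrac32At,\qquad m\le v\le4At\le4,\qquad\tfrac13A\le m_y\le2A,\qquad A^2t\le v+\eps A^2 .
\end{equation}
Finally, with $b=-2v_{yy}(x,1)\in[5,7]$, and with absolute implied constants,
\begin{equation}\label{eq:v}
\begin{gathered}
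|\psi_x|\le\eps At,\qquad m_x=O(A),\qquad|D^2\psi|\le4A,\qquad\nabla v=3A(1-t)\bk+O(\eps A),\\
D^2v=-\tfrac b2\,\bk\otimes\bk+O(\eps A/t),\qquad\nabla\Delta v=O(\eps A/t^2).
\end{gathered}
\end{equation}
If $q$ is smooth, $A$ extends smoothly to $\overline\Omega_q$. The bound $A\ge t^\eps$ excludes $A=O(t)$, so the extension is positive.

\subsection{Choice of the map}

Let $q\in Q_{L(\eps)}$ and $r\in Q$ be smooth. We use two parameters, $\kappa\in(0,\frac1{24})$ and $\eps$. The letter $C$ denotes absolute constants, and $C_\kappa\ge1$ denotes constants depending only on $\kappa$. We fix $\kappa$ first, below an absolute threshold. We then take $\eps$ so small that $C_\kappa\eps\le\kappa$ for each of the finitely many constants $C_\kappa$ that occur.

Put $K=\exp(1/\kappa)$. Define $Y(x,y)$ as the smallest $\eta\in[q(x),1]$ such that
\begin{equation}\label{eq:Y}
\psi(x,\eta)\ge\max\{\phi,\,-\kappa K^{-2}\phi\},\qquad m(x,\eta)\ge\kappa\log(1+w|\nabla\phi|),
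\end{equation}
where $\phi$ and $\nabla\phi$ are evaluated at $(x,y)$. If there is no such $\eta$, let $Y=1$. The set $\{Y=q\}$ is contained in $\{\phi=0\}$, which is a null set because $\phi$ is analytic. We split the rest of $\Omega_r$ into
\[
G=\{q<Y<1,\ e=0\},\qquad B_1=\{Y=1\},\qquad B_2=\{q<Y<1,\ e<0\},
\]
and put $B=B_1\cup B_2$. On $G$ the map matches streamlines.

Until the end of Section \ref{sec:slice}, the functions $A,t,\psi,m,v$ and their partial derivatives are evaluated at $(x,Y(x,y))$, and we omit the hats. A dot denotes the total derivative in $y$. We set
\[
s=\dot Y=1+g_2,\qquad Z=A+|N| .
\]

\begin{lmm}\label{le:map}
$Y$ is a vertical map. With the normalization $w(x)=1$, almost everywhere,
\begin{align}
&|\nabla\phi|+|\bd|\le C_\kappa At,\qquad|e|\le C_\kappa At^2&&\text{on }G\cup B_2,\label{eq:size}\\
&\bd=v\bg,\qquad\phi_y=vs,\qquad|\bg|\le C_\kappa&&\text{on }G,\label{eq:G}\\
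&A(1+|\nabla\phi|)\,|s|\le C\kappa Z,\qquad A|\bg|\le CZ&&\text{on }B.\label{eq:B}
\end{align}
\end{lmm}

\begin{proof}
The function $Y$ is the maximum of two continuous functions, obtained by inverting $\psi(x,\cdot)$ and $m(x,\cdot)$. It has the required boundary values and is locally Lipschitz on $\{Y>q\}$. We use the fact that two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree.

Where $Y<1$, the second condition in \eqref{eq:Y} gives $1+|\nabla\phi|\le K^m$. Since $0\le m\le1$, we get $1+|\nabla\phi|\le K$ and $|\nabla\phi|\le Km$. Together with the first condition, this proves \eqref{eq:size}. On $G$ we have $\nabla e=0$, and \eqref{eq:G} follows from \eqref{eq:chain}. On $B_1$ we have $\nabla Y=0$, so \eqref{eq:B} is clear.

At a point of $B_2$, one of the equalities
\begin{equation}\label{eq:cases}
\psi=-\kappa K^{-2}\phi,\qquad m=\kappa\log(1+w|\nabla\phi|)
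\end{equation}
holds. Differentiating the first gives $|s|\le\kappa K^{-2}|\nabla\phi|/v\le\kappa/K\le\kappa/(1+|\nabla\phi|)$ and $|Y_x|\le C$. Differentiating the second gives
\[
m_y|s|\le\frac{\kappa|D^2\phi|}{1+|\nabla\phi|},\qquad
m_y|Y_x|\le|m_x|+\kappa|D^2\phi|+\frac{\kappa|\nabla\phi|}{1+|\nabla\phi|}.
\]
The last term is at most $m$, and $|D^2\phi|\le4Z$. This proves \eqref{eq:B}.

Since $A$ is bounded below on $\overline\Omega_q$, these estimates show that $\nabla Y$ is bounded on $\{Y>q\}$. Hence $Y$ is Lipschitz.
\end{proof}

\subsection{Estimates on a vertical segment}\label{sec:slice}

Fix $x$ outside a suitable null set, and normalize $w(x)=1$. In this subsection all integrals are taken in $y$ over the segment $(r(x),1)$, or over its intersection with the indicated set. Let
\[
\mathcal D=\int|N|^2+\int_Gv\,g_2^2+\int_Bv .
\]
The last two terms degenerate where $t$ is small. The next lemma removes this degeneracy. It is essential that its first constant does not depend on $\kappa$.

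\begin{lmm}[Nonlinear Hardy inequality]\label{le:hardy}
We have
\[
\int_BZ^2\le C\mathcal D,\qquad\int A^2|\bg|^2\le C_\kappa\mathcal D .
\]
\end{lmm}

\begin{proof}
We use three continuous functions $W_i\ge0$ that vanish at $y=r(x)$. Each is locally Lipschitz where it is positive, with a bounded derivative that we compute below. Hence each is Lipschitz, and $\int\dot W_i\ge0$.

We record three facts. First, \eqref{eq:v} gives
\begin{equation}\label{eq:ode}
\tfrac{d}{dy}\nabla\phi=\nabla v+N\bk=3A(1-t)\bk+O(\eps A+|N|).
\end{equation}
Second, $\dot A=0$ on $B_1$, while on $G\cup B_2$, by \eqref{eq:A} and Lemma \ref{le:map},
\begin{equation}\label{eq:Adot}
|f|\le C_\kappa At\quad\Longrightarrow\quad|\dot Af|\le C_\kappa\eps A^2|s|\le\kappa AZ .
\end{equation}
Third, for small $\kappa$, any term $C(A|N|+\kappa AZ)$ is at most $\frac18A^2+C|N|^2$.

Let $S=\{\phi_y<v/2\}$. On $G$ this is the set where $s<\frac12$.

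\smallskip
\emph{Step 1.} Let $W_1=A(v/2-\phi_y)_+$. Off $S$ we have $\dot W_1=0$ almost everywhere. On $S$,
\[
\dot W_1=\dot A\,(v/2-\phi_y)+A\big(v_y(s/2-1)-N_{22}\big).
\]
On $G\cap S$ we have $|g_2|\ge\frac12$ and $1-s/2\ge|g_2|/2$. Using the last inequality in \eqref{eq:m}, we get
\[
\dot W_1\le-\tfrac32A^2(1-t)|g_2|+A|N|+C\kappa AZ\le-A^2|g_2|+C(vg_2^2+|N|^2).
\]
On $B\cap S$, by \eqref{eq:B},
\[
\dot W_1\le-3A^2(1-t)+A|N|+C\kappa AZ\le C(v+|N|^2).
\]
Integrating, we obtain
\begin{equation}\label{eq:step1}
\int_{G\cap S}A^2\le2\int_{G\cap S}A^2|g_2|\le C\mathcal D .
\end{equation}

\smallskip
\emph{Step 2.} With $e_-=\max(-e,0)$, let
\[
\rho=\big(|\nabla\phi|^2+6Ae_-\big)^{1/2},\qquad W_2=A\big(\rho-\tfrac12\phi_y-12m\big)_+ .
\]
On $G$ we have $\rho=|\nabla\phi|$. Where $W_2>0$ on $G$, \eqref{eq:ode} and \eqref{eq:Adot} give
\[
\dot W_2\le\tfrac32A^2-12Am_ys+C(A|N|+\kappa AZ).
\]
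On $G\setminus S$ we have $12m_ys\ge2A$, so $\dot W_2\le C|N|^2$. On $G\cap S$ we get $\dot W_2\le C(A^2|g_2|+|N|^2)$.

On $B_2$ we claim that $\rho>24m$, so that $W_2>0$. In the second case of \eqref{eq:cases}, $\rho\ge|\nabla\phi|\ge m/\kappa$. In the first case, $e_-\ge K^2\psi/\kappa$ and $m^2\le\frac32A\psi$, so $\rho^2\ge4K^2m^2/\kappa$. This proves the claim, and it follows that $v\le\rho\le C_\kappa At$. Since $\dot e=\phi_y-vs$,
\[
\rho\dot\rho=\nabla\phi\cdot\tfrac d{dy}\nabla\phi-3A\phi_y+3Avs+3\dot Ae_- .
\]
By \eqref{eq:ode}, the leading parts of the first two terms cancel. Using $6Ae_-\le\rho^2$, \eqref{eq:B} and \eqref{eq:Adot}, we find
\[
A|\dot\rho|\le CA(At+\eps A+|N|)+3A^2|s|+\tfrac12|\dot A|\rho\le C(A^2t+A|N|+\kappa AZ).
\]
The term $-\frac12\phi_y$ in $W_2$ now gives a strict decrease:
\[
\dot W_2\le-\tfrac32A^2+C(A^2t+A|N|+\kappa AZ)\le-A^2+C(v+|N|^2)\qquad\text{on }B_2 .
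\]
On $B_1$ we have $A=t=1$, $s=0$, $v\ge1$ and $|\dot W_2|\le CZ$, so the same final bound holds. Integrating and using \eqref{eq:step1}, we get $\int_BA^2\le C\mathcal D$. This proves the first inequality.

\smallskip
\emph{Step 3.} By \eqref{eq:size} there is $M=C_\kappa$ such that $|\bd|<M$ where $Y<1$. Let $W_3=\min(|\bd|,M)^2/t$, with $W_3=0$ where $t=0$. It is continuous by \eqref{eq:size}. Recall from \eqref{eq:chain} that $\dot\bd=N\bk-g_2\nabla v$. On $B_1$ we have $|\dot W_3|\le C_\kappa Z^2$. On $G\cup B_2$,
\[
\dot W_3=\frac{2\,\bd\cdot(N\bk-g_2\nabla v)}{t}-\frac{|\bd|^2s}{t^2},
\]
which is also at most $C_\kappa Z^2$ in modulus. On $G\setminus S$ we have $\bd=v\bg$, $s\ge\frac12$ and $v\ge At$, so
\[
\dot W_3\le CA|\bg||N|-\frac{6vA(1-t)}t\,g_2^2+C\eps A^2|\bg|^2-\tfrac12A^2|\bg|^2\le-\tfrac14A^2|\bg|^2+C|N|^2 .
\]
By Steps 1 and 2, the integral of $Z^2$ over $B\cup(G\cap S)$ is at most $C\mathcal D$. Hence $\int_{G\setminus S}A^2|\bg|^2\le C_\kappa\mathcal D$. On the rest of the segment $A|\bg|\le C_\kappa Z$, and the second inequality follows.
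\end{proof}

\begin{lmm}\label{le:slice}
For $\kappa$ and then $\eps$ small enough, there is an absolute constant $c_0>0$ such that
\[
\int\mathcal R\ge\tfrac12\mathcal D\ge c_0\,(r(x)-q(x))_+^2 .
\]
\end{lmm}

\begin{proof}
Write $\mathcal R=|N|^2+b\,g_2d_2+\mathcal E$. On $B_1$ we have $\bg=-\bk$, and $v_{xy}=\Delta v_y=0$ by the symmetry across $\Gamma_2$. So $\mathcal E=0$ there. Elsewhere \eqref{eq:v} gives
\[
|\mathcal E|\le C\eps A|\bg|\,\big(|\bd|/t+|e|/t^2\big).
\]
By Lemma \ref{le:map}, this is at most $C\eps A^2|\bg|^2$ on $G$ and at most $\kappa Z^2$ on $B_2$.

On $G$ we have $g_2d_2=vg_2^2$. Since $e$ vanishes at both ends of the segment and $\dot e=0$ on $G$, we have $\int_B\dot e=0$. On $B$,
\[
g_2d_2+\dot e=(s-1)(\phi_y-v)+\phi_y-vs=v+s(\phi_y-2v).
\]
We claim that $|s(\phi_y-2v)|\le C\kappa Z^2$ on $B$. If $A\ge\frac12$, this follows from \eqref{eq:B} and $v\le4$. If $A<\frac12$, then $Y<1$, and $t\le2\eps A$ by \eqref{eq:A}. So \eqref{eq:size} gives $|s(\phi_y-2v)|\le C_\kappa At|s|\le C_\kappa\eps AZ$, which proves the claim.

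As $5\le b\le7$, Lemma \ref{le:hardy} now yields
\[
\int\mathcal R\ge\mathcal D-C\kappa\int_BZ^2-C\eps\int_GA^2|\bg|^2\ge(1-C\kappa-C_\kappa\eps)\,\mathcal D\ge\tfrac12\mathcal D .
\]
This fixes $\kappa$ and $\eps$.

For the second inequality let $\lambda\ge0$ and $h=(2\lambda-\lambda^2/A^2)_+$, regarded as a function of $t$. Then
\[
A^2(s-1)^2+2\lambda\ge hs .
\]
Indeed, this is clear if $s\le1$, and for $s>1$ it follows from $A^2(s-1)^2\ge2\lambda(s-1)-\lambda^2/A^2$. The segment has length $1-(r-q)$, and $\dot t=s$. Since $A\ge t^\eps$,
\[
\int A^2g_2^2+2\lambda\big(1-(r-q)\big)\ge\int_0^1h\,dt\ge2\lambda-2\lambda^2 .
\]
The choice $\lambda=\frac12(r-q)_+$ gives $\int A^2g_2^2\ge\frac12(r-q)_+^2$. We conclude by Lemma \ref{le:hardy}.
\end{proof}

\subsection{Global optimality}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $L_1=L(\eps)$, with $\eps$ fixed as above. Without the normalization, Lemma \ref{le:slice} reads $\int\mathcal R\,dy\ge c_0(r-q)_+^2/w^5$. Proposition \ref{pr:id} therefore gives \eqref{eq:main} for smooth $q\in Q_{L_1}$ and smooth $r\in Q$.

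For small $\tau>0$, add to this inequality $1/\tau$ times the one for the competitor $q-\tau(r-q)$. The derivative cancels, and we get
\[
E(r)-E(q)+\frac{E(q-\tau(r-q))-E(q)}\tau\ge c_0\int_\T\frac{(r-q)_+^2}{w^5}\,dx .
\]
By mollification and Lemma \ref{le:basic}, this holds for all $q\in Q_{L_1}$ and $r\in Q$. Letting $\tau\to0$ proves \eqref{eq:main} for such walls.

Taking $r=q\pm\tau\xi$ and letting $\tau\to0$ gives $\frac12E''(q)(\xi,\xi)\ge c_0\int_\T\xi_\pm^2w^{-5}dx$. The sum of these two inequalities is \eqref{eq:hess}.

Finally, put $L_0=L_1/2$. Suppose that the left-hand side of \eqref{eq:main} vanishes for some $q\in Q_{L_0}$ and $r=q+\xi$. The function
\[
\tau\mapsto E(r)-E(q+\tau\xi)-(1-\tau)E'(q+\tau\xi)\xi
\]
is nonnegative for small $|\tau|$ and vanishes at $0$. Its derivative there, $-E''(q)(\xi,\xi)$, must be zero. By \eqref{eq:hess}, $\xi=0$.
\end{proof}

Let $Q^{ad}\subset Q$ be convex, let $\Pi:Q^{ad}\to\R$ be convex, and put $j=E+\Pi$. We call $q\in Q^{ad}$ \emph{stationary} if the one-sided derivative of $j$ at $q$ in the direction $r-q$ is nonnegative for every $r\in Q^{ad}$. Local minimizers are stationary.

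\begin{crllr}\label{co:opt}
Let $q\in Q^{ad}\cap Q_{L_0}$. Then
\begin{equation}\label{eq:gap}
\inf_{Q^{ad}}j\ge E(q)+\inf_{r\in Q^{ad}}\big\{E'(q)(r-q)+\Pi(r)\big\}.
\end{equation}
If $q$ is stationary, it is the unique global minimizer of $j$ on $Q^{ad}$. If $\Pi$ is twice differentiable at $q$ along an admissible direction $\xi\neq0$, then $j''(q)(\xi,\xi)>0$.
\end{crllr}

\begin{proof}
The first and last claims follow directly from Theorem \ref{th:main}. If $q$ is stationary, the convexity of $\Pi$ gives $E'(q)(r-q)+\Pi(r)-\Pi(q)\ge0$. Hence $j(r)>j(q)$ for $r\ne q$.
\end{proof}

\begin{rmrk}
No slope bound is imposed on $Q^{ad}$. The corollary applies to the penalty
\[
\Pi(q)=\alpha\|q''\|_{L^2(0,1)}^2+\beta\Big(\int_0^1q\,dx-\overline V\Big)^2
\]
of \cite{FPV} for all $\alpha,\beta\ge0$. It also applies to the perimeter, to obstacle constraints, and to finite element spaces of controls when the state is solved exactly. The bound \eqref{eq:gap} estimates the global optimality gap of a gently sloping iterate by one Stokes solve and one convex minimization.
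\end{rmrk}

\section{Steeper walls}

In this section $q$ and $\xi$ are smooth. The shape derivative $\psi'$ of $\psi$ in the direction $\xi$ is the biharmonic function with
\[
\psi'=0,\quad\partial_\bn\psi'=-\xi\,\partial_\bn v=-\xi\omega_qn_2\quad\text{on }\Gamma_q,\qquad\psi'=\Delta\psi'=0\quad\text{on }\Gamma_2 .
\]
Green's formula gives $\int_{\Omega_q}(\Delta\psi')^2=\int_\T\omega_q\xi\,\Delta\psi'(x,q(x))\,dx$. Differentiating \eqref{eq:had}, we obtain the classical expression (cf.\ \cite{Simon,CD})
\begin{equation}\label{eq:second}
\tfrac12E''(q)(\xi,\xi)=\int_{\Omega_q}(\Delta\psi')^2+\int_\T\omega_q\,p_x(x,q(x))\,\xi^2\,dx .
\end{equation}

\subsection{Favourable pressure gradient}

Since $L_0$ is not explicit, we add a criterion for the positivity of $E''$ that can be read off a computed flow. It rests on a fourth order Picone identity, as in \cite{Dunninger}.

\begin{prpstn}
If $q\in Q$ is smooth and $p_x\le0$ on $\Gamma_q$, then $E''(q)(\xi,\xi)>0$ for every smooth $\xi\ne0$.
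\end{prpstn}

\begin{proof}
The function $p_x=\Delta v$ is harmonic, even across $\Gamma_2$, and not identically zero. Hence $p_x<0$ in $\Omega_q$. The maximum principle and Hopf's lemma give $v>0$ in $\Omega_q\cup\Gamma_2$ and $\partial_\bn v>0$ on $\Gamma_q$. So $\Xi=-\psi'/v$ is smooth on $\overline\Omega_q$, with $\Xi=\xi$ on $\Gamma_q$ and $\Xi=0$ on $\Gamma_2$. By Green's formula, the last term in \eqref{eq:second} equals $-\int_{\Omega_q}\Delta v\,\Delta(\Xi^2v)$. Expanding both terms, we find
\[
\tfrac12E''(q)(\xi,\xi)=\int_{\Omega_q}\big(v\Delta\Xi+2\nabla v\cdot\nabla\Xi\big)^2-2v\,p_x|\nabla\Xi|^2>0 .\qedhere
\]
\end{proof}

\subsection{Loss of convexity}

Moffatt's angle $\theta_M\approx146.3^\circ$ is the solution in $(0,\pi)$ of
\[
\frac{\sin\theta_M}{\theta_M}=\max_{z>0}\Big(-\frac{\sin z}z\Big).
\]
A symmetric groove with this opening has slope $L_M=\cot(\theta_M/2)=0.3027\ldots$

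\begin{prpstn}\label{pr:steep}
For every period and every $L>L_M$, there are smooth $q\in Q_L$ and $\xi$ with $E''(q)(\xi,\xi)<0$. Hence $E$ is not convex on $Q_L$ for any $L>L_M$, and $L_0\le L_M$.
\end{prpstn}

\begin{proof}
Let $q_0(x)=L(|x|-\ell/2)$ for $|x|\le\ell/2$. By Lemma \ref{le:moffatt}, $\omega$ is negative somewhere in $\Omega_{q_0}$. By Lemma \ref{le:basic} and interior regularity, the same holds for a Fej\'er mean $q_1\in Q_L$ of $q_0$. Since $\omega$ is harmonic and vanishes on $\Gamma_2$, we get $\min\omega_{q_1}<0$.

Consider the walls $\tau q_1$ for $0\le\tau\le1$. The wall values of $\omega$ and $\omega_y$ depend continuously on $\tau$, and the wall shear equals $3$ at $\tau=0$. Let $\tau_*$ be the infimum of the $\tau$ for which the wall shear has a negative value. At $\tau_*$ we have $\omega>0$ inside the channel, and Hopf's lemma gives $p_x=\omega_y>0$ at every zero of the wall shear. We can thus choose $q=\tau q_1$, with $\tau$ close to $\tau_*$, such that $\omega_q$ takes both signs and $p_x>0$ at all its zeros. The wall is analytic, hence so is $\omega_q$, and it has a zero of odd order $k$. Placing this zero at $x=0$, we have
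\[
V(x):=\frac{p_x(x,q(x))}{\omega_q(x)}=c\,x^{-k}(1+O(x)),\qquad c\ne0 .
\]

Let $\varphi$ be smooth and supported in a small punctured neighbourhood of $0$, and put $\xi=\varphi/\omega_q$. The function $\psi'$ minimizes $\int(\Delta\,\cdot)^2$ among functions that vanish on $\Gamma_2$ and have the same Cauchy data on $\Gamma_q$. So the trace theorem and \eqref{eq:second} give
\[
\tfrac12E''(q)(\xi,\xi)\le C_q\|\varphi\|_{H^{1/2}}^2+\int_\T V\varphi^2\,dx ,
\]
with $C_q$ depending only on $q$. Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi^2=1$. For small $\delta>0$ and large $\Lambda$, take
\[
\varphi(x)=\big(1-\delta\operatorname{sgn}(cx)\big)\,\chi\big(\Lambda^{-1}\log(1/|x|)\big).
\]
This is the trace of $(1-\delta\operatorname{sgn}(c)\cos\vartheta)\,\chi(\Lambda^{-1}\log(1/R))$, written in polar coordinates $(R,\vartheta)$ on the upper half-plane. Estimating the $H^1$ norm of this extension, we get $\|\varphi\|_{H^{1/2}}^2\le C(\delta^2\Lambda+\Lambda^{-1})$. On the other hand, for fixed $\delta$ and large $\Lambda$,
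\[
\int_\T V\varphi^2\,dx=|c|\int_0^1x^{-k}\big(-4\delta+O(x)\big)\,\chi^2\big(\Lambda^{-1}\log(1/x)\big)\,dx\le-3|c|\delta\Lambda .
\]
Choosing $\delta$ small and then $\Lambda$ large makes $E''(q)(\xi,\xi)$ negative. The remaining claims follow by applying this with a slope in $(L_M,L)$.
\end{proof}

\section*{Conclusions}

For planar Stokes flow with prescribed flux in a symmetric periodic channel, the dissipation is supported by its tangent plane at every wall whose slope is below an absolute constant. For such walls, a stationary point of a convexly penalized problem is the unique global optimum among all admissible graphs, and the second order condition need not be assumed. The largest slope for which $E$ is convex lies in $(0,L_M]$. We do not know its value, nor whether convexity lasts exactly until the flow separates. The inflow and outflow conditions of \cite{FPV} and the three-dimensional problem also remain open.

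\appendix

\section{The flow over a gently sloping wall}\label{ap:A}

We prove Proposition \ref{pr:state} by a Saint-Venant type energy estimate and a compactness iteration in the manner of \cite{AL}. Related boundary estimates for biharmonic functions can be found in \cite{Zhuge}. We regard all functions as periodic on $\R$, and $\psi$ is extended by zero below the wall.

\smallskip
\emph{Step 1: a local energy bound.} Let $q\in Q_L$ with $L\le1$, and normalize $w(x_0)=1$. Define $x_k$, $k\in\mathbb Z$, by $\int_{x_0}^{x_k}dx/w=k$, and let $w_k=w(x_k)$. Since $|(\log w)'|\le L/w$, we have $|\log w_k|\le L|k|$, and $|\log(w/w_k)|\le L$ on $[x_{k-1},x_{k+1}]$.

Take a partition of unity $\chi_k(x)$ subordinate to these intervals, with $|\chi_k^{(i)}|\le Cw_k^{-i}$ for $i\le2$. Take a smooth $\zeta$ with $\zeta(0)=1$ and $\zeta=0$ on $[\frac14,\infty)$. The function
\[
\Psi=\sum_k\chi_k(x)\,\zeta\big((1-y)/w_k\big)
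\]
satisfies the boundary conditions in \eqref{eq:min}, and $|D^2\Psi|\le Cw^{-2}$. For $f=\psi-\Psi$, Poincar\'e's inequality on vertical segments gives
\[
\int\big(w^{-4}f^2+w^{-2}|\nabla f|^2\big)\,dy\le C\int|D^2f|^2\,dy .
\]
Let $\mathcal F_n$ be the integral of $|D^2\psi|^2$ over $\{x_{-n}<x<x_n\}$. The function $\psi$ minimizes the energy under compactly supported perturbations. Compare it with $\psi-\chi f$, where $\chi=\sum_{|k|\le n}\chi_k$. This gives
\[
\mathcal F_{n+1}\le C(\mathcal F_{n+1}-\mathcal F_n)+C(n+1)\exp(2Ln).
\]
Hence $\mathcal F_n\le\sigma\mathcal F_{n+1}+(n+1)\exp(2Ln)$ with an absolute $\sigma<1$. By periodicity $\mathcal F_n=O(n)$. Iterating, we obtain $\mathcal F_1\le C$ for all $L$ below an absolute constant.

\smallskip
\emph{Step 2: the scale of the width.} Let $q_n\in Q_{L_n}$ with $L_n\to0$ and arbitrary periods, normalized by $q_n(0)=0$. Then $q_n\to0$ locally uniformly. By Step 1, applied at every $x_0$, a subsequence of the stream functions $\psi_n$ converges weakly in $H^2_{\rm loc}$. The limit $\psi_\infty$ solves the flat problem in $\R\times(0,1)$, and its energy on $\{|x|<n\}$ is $O(n)$.

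The difference $\psi_\infty-P(y)$ solves the homogeneous problem. The comparison of Step 1, with $\Psi=0$, shows that its energies satisfy $\mathcal F_n\le\sigma\mathcal F_{n+1}$, so they vanish. Therefore $\psi_n\to P(y_+)$ in $L^2_{\rm loc}$. By interior regularity and reflection, the convergence also holds in $C^4_{\rm loc}(\R\times(0,1])$.

\smallskip
\emph{Step 3: smaller scales.} Let $U_R$ be the disc of radius $R$ centred at the origin. Say that $\psi$ is \emph{$\delta$-flat at scale $R$} if
\[
\|\psi-c\,y_+^2\|_{L^2(U_R)}\le\delta cR^3\qquad\text{for some }c>0 .
\]
We claim that there are absolute constants $\mu\in(0,\frac18)$ and $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $\psi\in H^2(U_R)$ vanish below a Lipschitz graph through the origin and be biharmonic above it. If the slope is small enough, depending only on $\delta$, then $\delta$-flatness at scale $R$ implies $\delta$-flatness at scale $\mu R$.

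We may take $R=c=1$. Suppose the claim fails along a sequence with slopes tending to zero. By Caccioppoli's inequality the sequence is bounded in $H^2(U_{1/2})$, so a subsequence converges in $L^2(U_{1/2})$ to some $\psi_\infty$. The function $\psi_\infty-y_+^2$ has $L^2$ norm at most $\delta$, vanishes for $y<0$, and is biharmonic for $y>0$. It is clamped on $y=0$, so regularity up to a flat boundary gives
\[
|\psi_\infty-(1+c')y_+^2|\le C\delta\,|(x,y)|^3\quad\text{in }U_{1/4},\qquad|c'|\le C\delta .
\]
Thus $\|\psi_\infty-(1+c')y_+^2\|_{L^2(U_\mu)}\le C\delta\mu^4<\delta(1+c')\mu^3$ if $\mu$ and $\delta_0$ are small. This is a contradiction.

\smallskip
\emph{Step 4: conclusion.} If the proposition fails for some $\eps$, there are walls as in Step 2 and points $(0,t_n)$ at which $A\le0$ or \eqref{eq:state} fails. By Step 2, necessarily $t_n\to0$.

Fix $\delta\le\delta_0$. Since $P(y)=\frac32y^2+O(y^3)$, Step 2 provides a fixed scale at which $\psi_n$ is $\delta$-flat for all large $n$. By Step 3, $\psi_n$ is then $\delta$-flat at some scale in $[2t_n,2t_n/\mu]$, with some constant $c_n>0$. The disc of radius $t_n/2$ about $(0,t_n)$ lies in the fluid, and interior estimates give
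\[
\big|\partial_x^i\partial_y^k(\psi_n-c_ny^2)(0,t_n)\big|\le C\delta c_nt_n^{2-i-k},\qquad i+k\le4 .
\]
Hence $A=\frac23c_n(1+O(\delta+t_n))$ at this point, and \eqref{eq:state} holds there with $C(\delta+t_n)$ in place of $\eps$. For small $\delta$ and large $n$ this is a contradiction. \qed

\section{Reversed vorticity in a groove}

The next lemma is a form of Moffatt's observation \cite{Moffatt}. We include a proof because we need the sign of $\omega$ for this particular solution.

\begin{lmm}\label{le:moffatt}
If $L>L_M$ and $q_0(x)=L(|x|-\ell/2)$ for $|x|\le\ell/2$, then $\omega$ is negative somewhere in $\Omega_{q_0}$.
\end{lmm}

\begin{proof}
Near the bottom of the groove the domain is a sector $\{|\vartheta|<\gamma\}$ in polar coordinates $(R,\vartheta)$, with $2\gamma<\theta_M$. By uniqueness, $\psi$ is even in $\vartheta$.

Suppose $\omega\ge0$. Then $\omega>0$, and Harnack's inequality gives $\int\omega(R,\vartheta)\,d\vartheta\ge cR^n$ for small $R$, with some $c,n>0$. For small $R_1$, the function
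\[
I(\lambda)=\int_0^{R_1}R^{1-\lambda}\int_{-\gamma}^\gamma\omega\,d\vartheta\,dR
\]
is therefore the Laplace transform, in the variable $\log(1/R)$, of a nonnegative function with a finite abscissa of convergence. By Landau's theorem \cite[Ch.~II, \S5]{Widder}, this real abscissa is a singular point of $I$.

Let $\chi(R)$ be a cutoff equal to $1$ near $0$. Since $\psi\in H^2$ is clamped on the sides of the sector, the Mellin transform
\[
\mathcal M(\lambda)=\int_0^\infty R^{-\lambda-1}\chi(R)\psi(R,\cdot)\,dR
\]
is holomorphic for $\operatorname{Re}\lambda<1$, with values in the even functions of $H_0^2(-\gamma,\gamma)$. The function $(\partial_\vartheta^2+\lambda^2)(\partial_\vartheta^2+(\lambda-2)^2)\mathcal M(\lambda)$ is entire, because $\Delta^2(\chi\psi)$ is supported in an annulus.

For real $\lambda>1$, the even solutions of the homogeneous equation are spanned by $\cos\lambda\vartheta$ and $\cos(\lambda-2)\vartheta$. The determinant of the clamped conditions is
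\[
\sin\big(2\gamma(\lambda-1)\big)+(\lambda-1)\sin2\gamma ,
\]
which is positive because $2\gamma<\theta_M$. For $\lambda=1$, the solutions $\cos\vartheta$ and $\vartheta\sin\vartheta$ give the determinant $\gamma+\sin\gamma\cos\gamma>0$. By the analytic Fredholm theorem, $\mathcal M$ extends meromorphically with no real pole. But $I(\lambda)$ differs from $\lambda^2\int\mathcal M(\lambda)\,d\vartheta$ by an entire function, so $I$ has no real singular point. This is a contradiction.
\end{proof}

\end{document}
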